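\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\Len}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}

\title{Unequally Fading Dithers Can Make Nash-Seeking Players Optimize an Opponent's Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zahedi, Khayatian, Arefi and Yin proposed a Nash equilibrium (NE) seeking algorithm for $N$-player differential games in which each player's dither fades at that player's own rate. This paper asks where the players stop when the rates differ. We work with slow nonresonant dithers, a small gain $\delta$, initial amplitudes that are small depending on these, and initial actions near a diagonally dominant NE. We show that the dither of player $j$ moves player $i$ along the gradient of the payoff of $j$, which $i$ never measures. The motion is uphill if $i$ has the lower frequency and downhill otherwise. Let $\Lambda\gg1$ be the ratio of initial amplitude to normalized fading rate, and let $q$ be the ratio of the smallest rate to the largest. If $\delta^2\Lambda^{1-q}$ is small, the players stop near the NE, with an explicit error bound. If it is large, the slowest-fading player is unique, and the externalities are nonzero, then they leave a fixed neighborhood of the NE. Under an additional invariance and stability condition, with weak payoff feedback on the amplitudes and slow enough fading, they stop near a stationary point of the slowest-fading player's payoff alone. In examples this point is that player's ideal outcome or its minimax outcome.
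\end{abstract}

\end{frontmatter}

\section{Introduction}

In markets and in networks of autonomous agents, a player can often measure its own payoff and nothing else. Extremum seeking (ES) is suited to this situation. In \cite{FKB}, players who add sinusoidal dithers to their actions were shown to approach a neighborhood of a stable NE, also when the payoffs are outputs of an unknown stable plant. A related scheme for sensor networks was studied in \cite{SJS}.

Several designs let the dither fade in order to remove the residual oscillation. A decaying amplitude was used in \cite{Tan}, and an amplitude driven by the filtered output was proposed in \cite{Wang}. In \cite{AG}, it was pointed out that the latter scheme has a manifold of equilibria and need not stop at the optimum. For a single objective, exact convergence was obtained in \cite{YDK} with exponentially growing gains. Zahedi et al.\ \cite{Z} carried the scheme of \cite{Wang} over to $N$-player differential games. They acknowledge the manifold of equilibria, and argue in their Remark 3 that convergence to the NE is restored when the amplitudes fade slowly enough.

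In a game, however, every player has its own fading rate. Unless the rates coincide, there is a long period in which one dither is far larger than the others. We ask what the other players do during this period. Under the conditions given below, they abandon their own payoffs and maximize or minimize the payoff of the player who is still dithering.

Limits other than the NE are known to arise in ES by other mechanisms. In \cite{Dec,Bandit}, a deceiver deliberately injects a copy of a victim's dither, or a signal correlated with it. The interference between players who share a dither was studied in \cite{Reuse}. In \cite{Stack}, a designed hierarchy of frequencies and gains leads to a Stackelberg equilibrium. In these works, each player's drift is built from first derivatives of its own payoff. Here nobody departs from the algorithm, the dithers are orthogonal, and the drift follows the gradient of an opponent's payoff. That iterated integrals of sinusoids produce higher-order drift is classical \cite{Liu}, and it is used on purpose in ES design \cite{GE}. The changes of variables and the converse Lyapunov function used below are also standard tools \cite{Khalil}. To our knowledge, the drift between players and its consequences have not been noticed.

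The contributions are listed next. Theorems \ref{th2} and \ref{th3} concern the exact closed loop with its nonlinear plant, in the small-parameter regime (\ref{regime}) and from the initial conditions (\ref{init}).
\begin{itemize}
\item We compute the leading drift that one player's dither causes in another player's action (Theorem \ref{th1}). First-order averaging does not see it.
\item We bound the final error of the algorithm of \cite{Z} when the fading is slow but not too slow. If one player fades most slowly and the externalities are nonzero, we show that this limit on slowness is sharp up to constant factors (Theorem \ref{th2}). In particular, the remedy proposed in \cite[Remark 3]{Z} fails in such games.
\item Under an invariance and stability condition, and with weak payoff feedback on the amplitudes, we find where the players stop when the fading is very slow (Theorem \ref{th3}).
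\end{itemize}

Section \ref{s2} describes the game and the algorithm. Section \ref{s3} contains the theorems and their proofs, and Section \ref{s4} gives examples. Sections \ref{s5} and \ref{s6} discuss and summarize the results.

\section{Preliminaries}\label{s2}

Consider $N\ge2$ players with scalar actions $u=(u_1,\dots,u_N)$, a plant
\begin{equation}\label{plant}
\frac{dx}{dt}=f(x,u),\qquad x\in\mathbb R^d,
\end{equation}
and payoffs $J_i(x)$, where $f$ and $J=(J_1,\dots,J_N)$ are smooth. Our first two assumptions are local versions of those in \cite{Z}.

\begin{ass}\label{a1}
On an open set $\mathcal U\subset\mathbb R^N$ there is a smooth map $l$ such that $f(l(u),u)=0$ and $A(u)=\partial_xf(l(u),u)$ is Hurwitz.
\end{ass}

The steady-state payoffs are $h_i=J_i\circ l$, and $\partial_j$ stands for $\partial/\partial u_j$. The derivatives $\partial_jh_i$ with $j\ne i$ are the \emph{externalities}. They need not vanish at an NE.

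\begin{ass}\label{a2}
At a point $u^*\in\mathcal U$ we have $\partial_ih_i(u^*)=0$ and $\Delta_{ii}+\sum_{j\ne i}|\Delta_{ij}|<0$ for all $i$, where $\Delta_{ij}=\partial_j\partial_ih_i(u^*)$.
\end{ass}

Every player runs the algorithm of \cite{Z}:
\begin{equation}\label{alg}
\begin{aligned}
u_i&=\hat u_i+a_i\eta_i, &\qquad \frac{d\hat u_i}{dt}&=k_i(J_i-n_i)\eta_i,\\
\frac{dn_i}{dt}&=\omega_{hi}(J_i-n_i), & \frac{da_i}{dt}&=-\omega_{li}a_i+b_i\omega_{li}(J_i-n_i),
\end{aligned}
\end{equation}
where $\eta_i=\sin(\omega_it+\phi_i)$. The parameters are scaled as in that paper:
\begin{equation}\label{scale}
\omega_i=\omega\nu_i,\quad k_i=\omega\delta K_i,\quad \omega_{hi}=\omega\delta H_i,\quad \omega_{li}=\omega\delta\epsilon L_i,\quad |b_i|\le\bar b .
\end{equation}
Here $K_i,H_i,L_i,\bar b>0$ are fixed. The players are numbered so that $L_1\le L_2\le\dots\le L_N$.

\begin{ass}\label{a3}
The $\nu_i$ are positive integers, and $\sum_im_i\nu_i\ne0$ for all integers $m_i$ with $0<\sum_i|m_i|\le4$.
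\end{ass}

For $N\le3$ these are the frequency conditions of \cite{Z}. For $N\ge4$ we also exclude relations among four different frequencies.

For each $u^\infty\in\mathcal U$, the point $(x,\hat u,a,n)=(l(u^\infty),u^\infty,0,h(u^\infty))$ is an equilibrium of (\ref{plant})--(\ref{alg}). This is the game version of the observation in \cite{AG}. A solution that converges to this point is said to \emph{come to rest at} $u^\infty$.

We consider all initial conditions with
\begin{equation}\label{init}
\begin{gathered}
|\hat u(0)-u^*|\le r_0,\qquad \rho\le a_i(0)\le2\rho,\\
|x(0)-l(\hat u(0))|+|n(0)-h(\hat u(0))|\le\rho ,
\end{gathered}
\end{equation}
and all parameters with
\begin{equation}\label{regime}
0<\omega\le\delta\le1/M,\qquad 0<\rho\le\rho_0(\omega,\delta),\qquad \Lambda:=\rho/\epsilon\ge M .
\end{equation}
The constants $r_0>0$, $M\ge1$ and the positive function $\rho_0$ are supplied by the theorems. The outcome is governed by the numbers
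\begin{equation}\label{Theta}
\Theta_i=\delta^2\Lambda^{1-L_1/L_i},\qquad \delta^2\le\Theta_2\le\dots\le\Theta_N .
\end{equation}

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the game, on $\nu_i,\phi_i,K_i,H_i,L_i,\bar b$, and on the compact set of actions in use. Starred constants may also depend on $\omega$ and $\delta$. No constant depends on $\epsilon$ or $\rho$.

Let a prime denote the derivative in $\tau=\omega t$. Let $K,H,S$ be the diagonal matrices with entries $K_i,H_i,\eta_i$. Put $B=\partial_uf(l(u),u)$, $G=DJ(l(u))$ and $P=Dh(u)$, so that $A\,Dl=-B$ and $G\,Dl=P$. Introduce the errors
\[
\xi=x-l(\hat u),\qquad \chi=h(\hat u)-n,\qquad z=(\xi,\chi),\qquad e=\chi+G\xi .
\]
With the matrices evaluated at $\hat u$, and up to remainders $O_*(|z|^2+|a|^2)$, the closed loop gives
\begin{equation}\label{lin}
\begin{gathered}
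\xi'=\omega^{-1}(A\xi+BSa)-\delta\,Dl\,KSe,\\
\chi'=\delta(PKS-H)e,\qquad \hat u'=\delta KSe .
\end{gathered}
\end{equation}
We abbreviate (\ref{lin}) as $z'=\mathcal Az+\mathcal Ba$, $\hat u'=\mathcal Cz$. These three matrices depend on $(\tau,\hat u)$ and are $2\pi$-periodic in $\tau$. For a periodic function $\psi$, we write $\av\psi$ for its mean and $\I\psi$ for the zero-mean primitive of $\psi-\av\psi$.

\section{Main Results}\label{s3}

We first reduce the closed loop to a slow system for the actions and amplitudes. We then find the threshold, and finally the limit point beyond it.

\subsection{Averaging analysis}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a3} hold, let $\K\subset\mathcal U$ be compact, and let $0<\omega\le\delta$ with $\delta$ small enough. For frozen $\hat u=u\in\K$ and constant $a$, the system $z'=\mathcal Az+\mathcal Ba$ has a unique periodic solution $z=Z(\tau,u)a$, and it is exponentially stable. The drift matrix $V(u)=\delta^{-1}\av{\mathcal CZ}$ satisfies
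\begin{align}
V_{ii}&=\tfrac12K_i\,\partial_ih_i+O(\delta),\label{Vii}\\
V_{ij}&=\delta^2\bigl(\kappa_{ij}\,\partial_ih_j+O(|V_{jj}|+\delta)\bigr),\qquad i\ne j,\label{Vij}
\end{align}
where
\begin{equation}\label{kappa}
\kappa_{ij}(u)=\frac{K_i^2K_j\,(\partial_jh_i(u))^2}{4(\nu_j^2-\nu_i^2)} .
\end{equation}
The error in (\ref{Vii}) is $O(\delta)$ together with its first derivatives in $u$.
\end{theorem}

\begin{proof}
\emph{Stability.} Let $\Pi(u)$ solve $A^\top\Pi+\Pi A=-I$. Put $\mu=(I-\delta PK\,\I S)\chi$ and $\|z\|^2=\xi^\top\Pi\xi+|\mu|^2$. For small $\delta$ this norm is uniformly equivalent to $|z|$. When $a=0$, (\ref{lin}) gives $\mu'=-\delta H\mu+O(\delta|\xi|+\delta^2|\mu|)$. Hence
\begin{equation}\label{stab}
\begin{aligned}
(\|z\|^2)'&\le-\omega^{-1}|\xi|^2-2\delta\min_iH_i\,|\mu|^2+C\delta\bigl(|\xi|^2+|\xi||\mu|+\delta|\mu|^2\bigr)\\
&\le-c\delta\|z\|^2 .
\end{aligned}
\end{equation}
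This proves the first assertion.

\emph{An equation for the periodic response.} Along the periodic solution we have $Va=K\av{Se}$. Put $v=\delta K\I(Se)$ and $X=\xi+Dl\,v$. Then $v'=\delta KSe-\delta Va$ and $e=\chi-Pv+GX$. Substitution in (\ref{lin}) yields
\[
\omega X'=AX+B(v+Sa)-\omega\delta\,Dl\,Va,\qquad e'+\delta He=GX'+\delta PVa .
\]
Thus $\av e=H^{-1}PVa$. For $p\ne0$, the $p$th Fourier coefficient of $e$ is that of $v+Sa$ multiplied by
\[
T_p=\mathrm ip\,(\mathrm ipI+\delta H)^{-1}G\,(\mathrm ip\omega I-A)^{-1}B .
\]
Since $A$ is Hurwitz on $\K$, the $T_p$ and their $u$-derivatives are uniformly bounded. Since $\omega\le\delta$, for each fixed $p$ we have $T_p=P+O(\delta)$, also after one differentiation in $u$.

Let $\mathcal T$ be the Fourier multiplier with symbols $T_p$ and $T_0=0$, and let $\mathcal G\psi=\mathcal TK\I(S\psi)$. These operators and their $u$-derivatives are uniformly bounded on $L^2(0,2\pi)$, and
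\[
e=\av e+\mathcal T(Sa)+\delta\mathcal Ge .
\]
Solving by a Neumann series, we get $Va=V^0a+E\av e$, where for a constant vector $a$
\[
V^0a=\sum_{k\ge0}\delta^kK\av{S\,\mathcal G^k\mathcal T(Sa)},\qquad Ea=\sum_{k\ge0}\delta^kK\av{S\,\mathcal G^ka}.
\]
Both series can be differentiated in $u$. In the terms with $k\le2$, the operator $\mathcal T$ acts on zero-mean trigonometric polynomials of bounded degree. Replacing it by $P$ therefore changes the $k$th term by $O(\delta^{k+1})$.

\emph{The leading terms.} Since $\av{\eta_i}=0$ and $\av{\eta_i\I\eta_j}=0$ for all $i,j$, we have $E=O(\delta^2)$. Since $\av{\eta_i^2}=1/2$, we have $V^0_{ii}=\frac12K_iP_{ii}+O(\delta)$. Both estimates hold with one $u$-derivative.

Now let $i\ne j$. The $k$th term of $V^0_{ij}$ is a sum over chains of indices $(q_0,\dots,q_{k+1})$ with $q_0=j$ and $q_{k+1}=i$. A chain contributes the mean of a function formed by multiplying successively by $\eta_{q_0},\dots,\eta_{q_{k+1}}$, with scalar Fourier multipliers in between. This mean is exactly zero unless $\pm\nu_{q_0}\pm\dots\pm\nu_{q_{k+1}}=0$ for some choice of signs. For $k\le2$, Assumption \ref{a3} then requires each index to occur an even number of times. So the terms with $k=0,1$ vanish, and for $k=2$ only the chains $(j,j,i,i)$ and $(j,i,j,i)$ remain. With $\mathcal T$ replaced by $P$, they contribute $\delta^2$ times
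\[
K_i^2K_jP_{ii}P_{ij}P_{jj}\av{\eta_i\I(\eta_i\I(\eta_j^2))}+K_i^2K_jP_{ij}^2P_{ji}\av{\eta_i\I(\eta_j\I(\eta_i\eta_j))}.
\]
By the Appendix, the first mean is $0$ and the second is $1/(4(\nu_j^2-\nu_i^2))$. Hence $V^0_{ij}=\delta^2\kappa_{ij}\partial_ih_j+O(\delta^3)$. Finally,
\[
V=(I-EH^{-1}P)^{-1}V^0=(I+O(\delta^2))V^0,
\]
which gives (\ref{Vii}) and (\ref{Vij}).
\end{proof}

From now on, a dot denotes the derivative in the slow time $\sigma=\delta\epsilon\tau$. The next lemma carries Theorem \ref{th1} over to the exact closed loop. Its errors in the differential equations are proportional to the current amplitude, so it can be used on unbounded time intervals. We write $\osc_{[s,\sigma]}w$ for the diameter of $w([s,\sigma])$.

\begin{lemma}\label{lem}
In the setting of Theorem \ref{th1}, there is $\rho_0(\omega,\delta)>0$ with the following property. Suppose that $\epsilon\le\rho\le\rho_0$, that $\hat u(0)\in\K$, and that the last two conditions in (\ref{init}) hold. Then there are $C^1$ functions $w(\sigma),\alpha(\sigma)\in\mathbb R^N$ such that, initially and for as long as $w$ stays in $\K$, the solution exists and
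\begin{gather}
|u-w|+|\hat u-w|+|z|+|a|+|\alpha-a/\epsilon|\le\delta\min\{1,|\alpha|\},\label{L0}\\
|\dot w-V(w)\alpha|\le\delta^3|\alpha|,\label{L1}\\
|\dot\alpha_i+L_i\alpha_i|\le C|b_i||\dot w|+\delta^3|\alpha|,\label{L2}\\
|\alpha_i(\sigma)-e^{-L_i(\sigma-s)}\alpha_i(s)|\le C(\osc_{[s,\sigma]}w+\delta),\qquad 0\le s\le\sigma.\label{L3}
\end{gather}
\end{lemma}

\begin{proof}
Apply Theorem \ref{th1} on a compact neighborhood of $\K$. We work on the maximal interval on which $\hat u$ stays in a smaller fixed neighborhood of $\K$ and $|z|+|a|\le\sqrt\rho$. On this interval $|n|\le C$.

Put $\beta_i=b_iL_i/H_i$. By (\ref{alg}), the identity $\dot a_i=-L_ia_i+\epsilon\beta_i\dot n_i$ holds exactly. Variation of constants and an integration by parts give
\begin{equation}\label{exact}
|a_i(\sigma)-e^{-L_i(\sigma-s)}a_i(s)|\le2\epsilon|\beta_i|\osc_{[s,\sigma]}n_i .
\end{equation}
In particular $|a|\le C\rho$.

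Evaluate the norm $\|z\|$ at the current $(\tau,\hat u)$. The remainders in (\ref{lin}) and the motion of $\hat u$ add $O_*(|z|^2+|a|^2)$ to $\|z\|'$. For small $\rho$, (\ref{stab}) therefore gives $\|z\|'\le-c_*\|z\|+C_*|a|$. Also $|a'|\le C\epsilon(|a|+|z|)$. Choose $R_*\ge2C_*/c_*$ so large that $\|z(0)\|<R_*|a(0)|$. Where $\|z\|=R_*|a|\ne0$, we have
\[
(\|z\|-R_*|a|)'\le\bigl(-C_*+C\epsilon R_*(1+R_*)\bigr)|a|<0
\]
if $\rho_0$ is small. The set $z=0$, $a=0$ consists of equilibria and is not reached in finite time. Hence $|z|\le C_*|a|\le C_*\rho$ throughout, and the bound $\sqrt\rho$ is never attained.

Let $\Phi$ be the transition matrix of the frozen system, and put
\[
Q(\tau,u)=\int_\tau^\infty\mathcal C(\tau_1,u)\,\Phi(\tau_1,\tau,u)\,d\tau_1 .
\]
This matrix is periodic in $\tau$, is smooth in $u$, and satisfies $\partial_\tau Q=-\mathcal C-Q\mathcal A$. Averaging the identity $\partial_\tau(QZ)=-\mathcal CZ+Q\mathcal B$ gives $\av{Q\mathcal B}=\delta V$. Define
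\[
w=\hat u+Qz-\I(Q\mathcal B)\,a,\qquad \alpha_i=a_i/\epsilon+\beta_i\bigl(h_i(w)-n_i\bigr),
\]
with the matrices evaluated at $(\tau,\hat u)$. Every term on the left of (\ref{L0}) is $O_*(|a|)$. It follows that $|a|\le2\epsilon|\alpha|$, so these terms are $O_*(\rho\min\{1,|\alpha|\})$. This proves (\ref{L0}). It also shows that $\hat u$ cannot leave the chosen neighborhood while $w\in\K$.

Differentiation gives
\[
w'=\delta V(w)a+O_*(|a|^2+\epsilon|a|),\qquad \dot\alpha_i=-L_ia_i/\epsilon+\beta_i\nabla h_i(w)\cdot\dot w .
\]
So (\ref{L1}) and (\ref{L2}) hold with $C_*\rho$ in place of $\delta^3$, and we take $\rho_0\le\delta^3/C_*$. Finally, (\ref{L3}) follows from (\ref{exact}) and (\ref{L0}).
\end{proof}

We record three consequences. Put
\[
\lambda_i(\sigma)=\epsilon^{-1}a_i(0)e^{-L_i\sigma},\qquad \tilde\alpha=\alpha-\lambda,\qquad \Len(s,\sigma)=\int_s^\sigma|\dot w| .
\]
Then $\lambda_i$ lies between $\Lambda e^{-L_i\sigma}$ and $2\Lambda e^{-L_i\sigma}$. First, (\ref{L0}) and (\ref{L3}) give
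\begin{equation}\label{sup}
|\tilde\alpha|\le C .
\end{equation}
Second, $\dot{\tilde\alpha}_i+L_i\tilde\alpha_i=\dot\alpha_i+L_i\alpha_i$. Integrating (\ref{L2}) and absorbing the term $\delta^3\int|\tilde\alpha|$, we obtain
\begin{equation}\label{int}
\int_s^\sigma|\tilde\alpha|\le C\bigl(1+\Len(s,\sigma)+\delta^3\lambda_1(s)\bigr).
\end{equation}
Third, \emph{if $w$ stays in $\K$ and has finite length, then the solution comes to rest at $\lim w$.} Indeed, $\alpha$ and $\dot\alpha$ are then integrable by (\ref{int}) and (\ref{L2}). Thus $\alpha\to0$, and (\ref{L0}) applies.

Below we write $\zeta_i=V_{ii}$, evaluated at $w$ unless stated otherwise. Differential inequalities for Lipschitz functions are meant almost everywhere.

\subsection{Threshold analysis}

\begin{theorem}\label{th2}
Under Assumptions \ref{a1}--\ref{a3}, there are constants $r>r_0>0$, $M$, $C$, $c$ and a positive function $\rho_0$ such that the following hold for every solution of (\ref{plant})--(\ref{scale}) that satisfies (\ref{init}) and (\ref{regime}).
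\begin{enumerate}
\item[(a)] If $\Theta_N\le1/M$, then $|u(t)-u^*|<r$ for all $t\ge0$, and the solution comes to rest at a point $u^\infty$ with
\[
|u^\infty-u^*|\le C\bigl(\delta+\Theta_N+e^{-c\Lambda}\bigr).
\]
\item[(b)] Suppose that $L_1<L_2$, and that for some $i\ge2$ we have $\Theta_i\ge M$ and $\partial_1h_i(u^*)\,\partial_ih_1(u^*)\ne0$. Then $|u(t)-u^*|>r$ for some $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be obtained from $\frac12K\Delta$ by replacing the off-diagonal entries by their absolute values. It is Hurwitz by Gershgorin's theorem, and $e^{\Gamma t}$ has nonnegative entries. So $p^\top=\int_0^\infty\mathbf 1^\top e^{\Gamma t}dt$ has positive entries and satisfies $p^\top\Gamma=-\mathbf 1^\top$. Put $Y=\sum_ip_i|\zeta_i|$.

Let $\K$ be the closed ball of radius $2r$ about $u^*$. By (\ref{Vii}) and the invertibility of $\Delta$, we can fix $r$ so that, on $\K$ and for small $\delta$,
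\begin{equation}\label{dom}
\begin{gathered}
p_j\partial_j\zeta_j+\sum_{i\ne j}p_i|\partial_j\zeta_i|\le-\tfrac12\quad\text{for all } j,\\
c|u-u^*|-C\delta\le Y(u)\le C|u-u^*|+C\delta .
\end{gathered}
\end{equation}
We also require that $\partial_1^2h_1<0$ on $\K$, and that each function $\kappa_{i1}\partial_ih_1$ which is nonzero at $u^*$ has no zero in $\K$. Take $\rho_0$ from Lemma \ref{lem}.

\emph{Part (a).} By (\ref{Vij}) and (\ref{L1}),
\[
\dot w_j=\lambda_j\zeta_j+O(\E),\qquad \E=|\tilde\alpha|Y+\delta^2(\lambda_1+|\tilde\alpha|).
\]
Then (\ref{dom}) gives $\dot Y\le-\frac12\sum_j\lambda_j|\zeta_j|+C\E$. Since $\lambda_j\ge\lambda_N/2$, it follows that
\begin{equation}\label{Y}
\dot Y+c\lambda_NY+c|\dot w|\le C|\tilde\alpha|Y+C\delta^2(\lambda_1+|\tilde\alpha|).
\end{equation}
By (\ref{sup}), there is a constant $C_1\ge1$ such that $\dot Y\le-c\lambda_NY+C\delta^2\lambda_1$ whenever $\lambda_N\ge C_1$. Take $M>C_1$ and define $s$ by $\lambda_N(s)=C_1$. The ratio $\lambda_1/\lambda_N$ is nondecreasing, so for $\sigma\le s$, while $w\in\K$,
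\begin{equation}\label{Y1}
Y(\sigma)\le Y(0)\exp\Bigl(-c\int_0^\sigma\lambda_N\Bigr)+C\delta^2\,\frac{\lambda_1(\sigma)}{\lambda_N(\sigma)} .
\end{equation}
Together with (\ref{dom}), this gives $|w-u^*|\le C(r_0+\delta+\delta^2\lambda_1/\lambda_N)$. Fix $r_0<r$ with $Cr_0\le r/4$. Then $|w-u^*|\le r/2$ for as long as $\sigma\le s$ and $\delta+\delta^2\lambda_1/\lambda_N$ is below a fixed constant. So far the hypothesis on $\Theta_N$ has not been used.

The definition of $s$ gives $\delta^2\lambda_1(s)\le C\Theta_N$. For large $M$, (\ref{Y1}) therefore holds on all of $[0,s]$, and $Y(s)\le C(e^{-c\Lambda}+\Theta_N)$. For $\sigma\ge s$, while $w\in\K$ and $\Len(s,\sigma)\le1$, (\ref{int}) gives $\int_s^\sigma|\tilde\alpha|\le C$. Gronwall's inequality in (\ref{Y}) then gives
\[
\Len(s,\sigma)\le C\bigl(Y(s)+\delta^2\lambda_1(s)+\delta^2\bigr)\le C(e^{-c\Lambda}+\Theta_N).
\]
For large $M$ this keeps $\Len$ below $1$ and keeps $w$ within $r/2$ of $u^*$. The estimate thus holds for all $\sigma\ge s$, and $w$ has finite length. Now (\ref{dom}) and (\ref{L0}) give (a).

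\emph{Part (b).} Put $\alpha_\Sigma=\sum_{j\ge2}|\alpha_j|$. Suppose that $w$ lies in a compact set on which $\partial_1^2h_1<0$, and that for some small $\theta$
\begin{equation}\label{lead}
\alpha_1>0,\qquad \alpha_\Sigma\le C\theta\alpha_1,\qquad \delta\le\theta .
\end{equation}
Theorem \ref{th1} and (\ref{L1}) show that $\dot w=(\alpha_1\zeta_1,0,\dots,0)+O(\theta\alpha_1)$ and $\partial_1\zeta_1\le-c$. They also give a finer estimate of the last $N-1$ components. Thus
\begin{gather}
\frac{d}{d\sigma}|\zeta_1|\le\alpha_1(-c|\zeta_1|+C\theta),\label{D1}\\
\dot w_j=\alpha_j\zeta_j+\delta^2\alpha_1\bigl(\kappa_{j1}\partial_jh_1+O(|\zeta_1|+\theta)\bigr),\qquad j\ge2 .\label{D2}
\end{gather}

Assume, for a contradiction, that $|u-u^*|\le r$ for all time. Then $w$ never leaves $\K$. Put $\sigma_i=L_i^{-1}\log\Lambda$. On $[\sigma_i,\sigma_i+2]$, for large $M$, (\ref{sup}) gives
\[
|\alpha_i|\le C,\qquad \delta^2\alpha_1\ge c\,\Theta_i\ge cM .
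\]
On the same interval, $\lambda_j/\lambda_1\le2\Lambda^{-(L_2-L_1)/L_i}$ for $j\ge2$. So (\ref{lead}) holds with $\theta=M^{-1}+M^{-(L_2-L_1)/L_N}$. By (\ref{D1}), we have $|\zeta_1|\le C\theta$ on $[\sigma_i+1,\sigma_i+2]$. By (\ref{D2}), $\dot w_i$ has a constant sign on this unit interval and $|\dot w_i|\ge cM-C$. For large $M$ this contradicts $w\in\K$.
\end{proof}

\subsection{Limit point analysis}

Once the players leave the neighborhood of $u^*$, local assumptions cannot determine where they go. Write $u=(u_1,y)$ with $y=(u_2,\dots,u_N)$, and $u^*=(u_1^*,y^*)$.

\begin{ass}\label{a4}
There are a compact box $\Y\subset\mathbb R^{N-1}$ with $y^*$ in its interior and a smooth function $R$ on $\Y$ with $R(y^*)=u_1^*$. The graph $\{(R(y),y)\}$ lies in $\mathcal U$, and on it $\partial_1h_1=0$ and $\partial_1^2h_1<0$. Put $W(y)=h_1(R(y),y)$ and, for $i\ge2$,
\[
g_i(y)=(\partial_ih_i)(R(y),y),\qquad F_i(y)=\kappa_{i1}(R(y),y)\,\partial_iW(y).
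\]
\begin{enumerate}
\item[(i)] The vector fields $g$ and $F$ point strictly inward on every face of $\Y$.
\item[(ii)] The flow of $F$ has an exponentially stable equilibrium $y^\dagger$ that attracts all of $\Y$.
\end{enumerate}
\end{ass}

Thus $R$ is a local best response of player 1, and $W$ is the payoff that it secures. Along $F$, players with $\nu_i<\nu_1$ increase $W$ and players with $\nu_i>\nu_1$ decrease it. Put $u^\dagger=(R(y^\dagger),y^\dagger)$. No factor $\partial_1h_i$, $i\ge2$, vanishes at $u^\dagger$, because it enters $F_i$ squared and would make $DF(y^\dagger)$ singular. Hence
\[
\nabla h_1(u^\dagger)=0,
\]
where the gradient is taken with respect to all $N$ actions.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a4} hold and let $L_1<L_2$. There are $r_0,b_0>0$ and a positive function $\rho_0$ such that, for each $\gamma>0$, there is $M$ with the following property. For every solution of (\ref{plant})--(\ref{scale}) that satisfies (\ref{init}), (\ref{regime}) and $\Theta_2\ge M$:
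\begin{enumerate}
\item[(a)] There is a time $t_1$ with $|u(t_1)-u^\dagger|\le\gamma$.
\item[(b)] If $|b_i|\le b_0$ for all $i\ge2$, then $|u(t)-u^\dagger|\le\gamma$ for all $t\ge t_1$, and the solution comes to rest.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep $r_0$ and $\K$ from Theorem \ref{th2}. Fix $r_1>0$ so that the tube
\[
\K_1=\{(u_1,y):y\in\Y,\ |u_1-R(y)|\le r_1\}
\]
lies in $\mathcal U$ and $\partial_1^2h_1<0$ on it. Both $u^*$ and, by (i), $u^\dagger$ are interior points of $\K_1$. Decrease $\rho_0$ so that Lemma \ref{lem} applies to $\K\cup\K_1$. On $\K_1$, (\ref{Vii}) gives
\begin{equation}\label{tube}
|u_1-R(y)|+|\zeta_i-\tfrac12K_ig_i(y)|+|\kappa_{i1}\partial_ih_1-F_i(y)|\le C(|\zeta_1|+\delta),\qquad i\ge2 .
\end{equation}

Let $\varphi_t$ be the flow of $F$. By (i), (ii) and compactness, $\Y$ is forward invariant and $|\varphi_t(y)-y^\dagger|\le Ce^{-ct}|y-y^\dagger|$ on $\Y$. Put
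\[
U(y)=\Bigl(\int_0^T|\varphi_t(y)-y^\dagger|^2dt\Bigr)^{1/2}.
\]
Then $\nabla(U^2)\cdot F=|\varphi_T(y)-y^\dagger|^2-|y-y^\dagger|^2$. For a fixed large $T$ and $y\ne y^\dagger$, we therefore have
\begin{equation}\label{U}
c|y-y^\dagger|\le U\le C|y-y^\dagger|,\quad |\nabla U|\le C,\quad \nabla U\cdot F\le-cU,\quad |F|\le CU .
\end{equation}

We first choose a small $\theta>0$, and then a large $M\ge\theta^{-2}$ depending on $\theta$. In particular $\delta\le\theta^2$. The constants below do not depend on $\theta$. We write $y=(w_2,\dots,w_N)$.

\emph{Step 1: approach to the NE.} Let $s_0=(L_2-L_1)^{-1}\log(1/\theta)$. As $M\to\infty$, we have $\lambda_N\to\infty$ and $\delta^2\lambda_1/\lambda_N\to0$ uniformly on $[0,s_0]$. So (\ref{Y1}) applies on this interval, and $|w(s_0)-u^*|\le\theta$ for large $M$.

\emph{Step 2: passage to $u^\dagger$.} Let $\sigma_2=L_2^{-1}\log\Lambda$, and define $s_1$ by $\delta^2\lambda_1(s_1)=1/\theta$. Since $\delta^2\lambda_1(\sigma_2)\ge\Theta_2\ge M$, for large $M$ we have
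\begin{equation}\label{times}
s_0\le\sigma_2,\qquad e^{-L_1(s_1-\sigma_2-1)}\le\theta .
\end{equation}
On $[s_0,s_1]$, while $w\in\K_1$, (\ref{sup}) gives $\delta^2\alpha_1\ge1/(2\theta)$ and (\ref{lead}). Hence $|\zeta_1|\le C\theta$ by (\ref{D1}) and Step 1. By (\ref{tube}), $w$ cannot reach the boundary part $|u_1-R(y)|=r_1$.

Suppose that $y$ lies on the upper face of $\Y$ for the coordinate $u_i$. By (i) and (\ref{tube}), we have $\zeta_i<0$ and $\kappa_{i1}\partial_ih_1\le-c$ there. Since $\alpha_i\ge-C$ by (\ref{sup}), we get $\alpha_i\zeta_i\le C$. Then (\ref{D2}) gives $\dot w_i\le C-c/\theta<0$. The lower faces are treated in the same way. Thus $w\in\K_1$ on all of $[s_0,s_1]$.

On $[\sigma_2,s_1]$ we have $\alpha_\Sigma\le C\le C\theta\delta^2\alpha_1$. So (\ref{D2}), (\ref{tube}) and (\ref{U}) give
\[
\dot y=\delta^2\alpha_1\bigl(F(y)+O(\theta)\bigr),\qquad \dot U\le\delta^2\alpha_1(-cU+C\theta).
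\]
Consequently $U\le C\theta+Ce^{-c/\theta}\le C\theta$ on $[\sigma_2+1,s_1]$, and $|w-u^\dagger|\le C\theta$ there. This proves (a), with $t_1$ the time that corresponds to $s_1$. Applying (\ref{L3}) on this interval and using (\ref{times}), we also obtain
\begin{equation}\label{small}
\alpha_\Sigma(s_1)\le C\theta .
\end{equation}

\emph{Step 3: the players do not return.} Let $|b_i|\le b_0$ for $i\ge2$. Consider $\sigma\ge s_1$, for as long as $w\in\K_1$ and $\Len=\Len(s_1,\sigma)\le1$. Note that $\delta^3\lambda_1(s_1)=\delta/\theta\le\theta$. From (\ref{int}), and then from (\ref{L2}) and (\ref{small}),
\begin{equation}\label{budget}
\int_{s_1}^\sigma|\tilde\alpha|\le C,\qquad \delta^3\int_{s_1}^\sigma|\alpha|\le C\theta,\qquad \int_{s_1}^\sigma\alpha_\Sigma\le C(\theta+b_0\Len).
\end{equation}
Put $\E=|\tilde\alpha|(U+|\zeta_1|)+\alpha_\Sigma+\delta^3|\alpha|$. By (\ref{Vij}), (\ref{L1}) and (\ref{tube}),
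\[
\dot w_1=\lambda_1\zeta_1+O(\E),\qquad \dot y=\delta^2\lambda_1\bigl(F(y)+O(|\zeta_1|)\bigr)+O(\E).
\]
For small $\delta$, these imply
\begin{align*}
\dot U&\le-c\delta^2\lambda_1U+C\delta^2\lambda_1|\zeta_1|+C\E,\\
\frac{d}{d\sigma}|\zeta_1|&\le-c\lambda_1|\zeta_1|+C\delta^2\lambda_1U+C\E .
\end{align*}
Let $\Psi=C_2U+|\zeta_1|$, where $C_2$ is a large constant. For small $\delta$ we get $\dot\Psi\le-c\lambda_1(|\zeta_1|+\delta^2U)+C\E$. Since $|\dot w|\le C\lambda_1(|\zeta_1|+\delta^2U)+C\E$, it follows that
\[
\dot\Psi+c|\dot w|\le C|\tilde\alpha|\Psi+C(\alpha_\Sigma+\delta^3|\alpha|).
\]
We have $\Psi(s_1)\le C\theta$. Gronwall's inequality and (\ref{budget}) give $\Len\le C_3(\theta+b_0\Len)$, with $C_3$ independent of $\theta$ and $b_0$. Choose $b_0=1/(2C_3)$, so that $\Len\le2C_3\theta$. For small $\theta$, the length never reaches $1$ and $w$ never reaches the boundary of $\K_1$. Thus $w$ has finite length and stays within $C\theta$ of $u^\dagger$ after $s_1$. Taking $C\theta\le\gamma$ and using (\ref{L0}) proves (b).
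\end{proof}

\begin{corollary}\label{cor}
In Assumption \ref{a4}, suppose that (i) holds and that $\partial_1h_i\ne0$ on the graph of $R$ for all $i\ge2$. Then (ii) holds in each of the following cases.
\begin{enumerate}
\item[(a)] The frequency $\nu_1$ is the highest and $\nabla^2W$ is negative definite on $\Y$. Then $h_1(u^\dagger)=\max_\Y W$, the best outcome for player 1.
\item[(b)] The frequency $\nu_1$ is the lowest and $\nabla^2W$ is positive definite on $\Y$. Then $h_1(u^\dagger)=\min_\Y W$, the minimax outcome for player 1.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $F$ is $\nabla W$ multiplied by a positive diagonal matrix. By (i), the box is forward invariant and the maximum of $W$ is interior. It is the only critical point, and $W$ increases strictly along all other orbits, so it attracts $\Y$. The Jacobian of $F$ there is a positive diagonal matrix times a negative definite one, and hence is Hurwitz. In case (b), replace $W$ by $-W$.
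\end{proof}

\begin{remark}
Let $L_1<L_2$ and $\partial_1h_N(u^*)\,\partial_Nh_1(u^*)\ne0$. The two parts of Theorem \ref{th2} then match. Up to constant factors, the players stay near the NE exactly when
\[
\epsilon\gtrsim\rho\,\delta^{2L_N/(L_N-L_1)} .
\]
For fixed admissible $\omega,\delta,\rho$, every sufficiently small $\epsilon$ lies on the wrong side of this threshold, however close the $L_i$ are to each other. If all $L_i$ are equal, then $\Theta_N=\delta^2$ and Theorem \ref{th2}(a) applies for all small $\epsilon$.
\end{remark}

\begin{remark}
The chain $(j,i,j,i)$ describes an echo. Player $i$ demodulates the dither of $j$, so its action beats at the frequencies $\nu_j\pm\nu_i$. The beat probes $h_j$ in the direction $u_i$. The demodulator of $j$ shifts the response to the frequency $\nu_i$, and player $i$ takes it for the response to its own dither. The signal passes through $\partial_jh_i$ twice, which is why the sign of that externality does not matter.
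\end{remark}

\section{Examples}\label{s4}

The conclusions of this section follow from the theorems, and no simulation is used. In the first two examples the plant is $dx_i/dt=-x_i+u_i$, so $h=J$ and $\mathcal U=\mathbb R^2$. We take $L_1<L_2$, $|b_2|\le b_0$, and the other parameters as in Theorem \ref{th3}.

\emph{Dominant strategies.} Let $(\nu_1,\nu_2)=(3,2)$, let $q\in\mathbb R$, and put
\[
J_1=-x_1^2-(x_2-q)^2,\qquad J_2=x_1-x_2^2 .
\]
In the steady-state game, the action $0$ is strictly dominant for both players. Here $R=0$, $W=-(y-q)^2$ and $g=-2y$. Corollary \ref{cor}(a) applies with $\Y=[-|q|-1,|q|+1]$, so the players come to rest within $\gamma$ of $(0,q)$. The number $q$ is arbitrary, and it appears neither in the payoff of player 2 nor in any best response. By contrast, the first-order averaged equations for the actions are $\hat u_i'=-\delta K_ia_i\hat u_i$, and a solution of these that starts at the NE never moves.

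\emph{Cournot duopoly.} Let $(\nu_1,\nu_2)=(2,3)$ and $J_i=x_i(1-x_1-x_2)$. The NE is $(1/3,1/3)$, and
\[
R=\frac{1-y}2,\qquad W=\frac{(1-y)^2}4,\qquad g=\frac{1-3y}2,\qquad F=\frac{K_1K_2^2}{40}\,y^2(1-y).
\]
Corollary \ref{cor}(b) applies with $\Y=[1/4,2]$. The firms come to rest within $\gamma$ of $(0,1)$. At that point firm 2 has flooded the market, firm 1 produces nothing, and both profits are zero.

\emph{The duopoly of \cite{Z}.} Its steady-state payoffs are
\[
h_1=-u_1^2+\tfrac32u_1u_2-\tfrac5{32}u_1,\qquad h_2=-u_2^3+3u_1u_2 .
\]
At the stable NE $(25/64,5/8)$, the externalities are $\partial_1h_2=15/8$ and $\partial_2h_1=75/128$. The ratios used in \cite{Z} are $\nu_1:\nu_2=2:3$ and $L_1:L_2=3:5$. With these ratios Theorem \ref{th2} applies, and the threshold for $\epsilon$ is of order $\rho\delta^5$. Below it, the NE is abandoned. Assumption \ref{a4}(i) fails in this game, so we do not identify the limit. The gains simulated in \cite{Z} are not small, and we make no claim about those simulations.

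\section{Discussion}\label{s5}

For design, Theorem \ref{th2} says that the players should either agree on a common cut-off $\omega_{li}$ or keep $\Theta_N$ small. Distinct nonresonant frequencies do not separate the players once their amplitudes become very unequal. The effect is specific to games. With a common objective, all $\partial_jh_i$ vanish at the optimum, and so does the coefficient (\ref{kappa}).

The results have several limits. They are asymptotic and noise-free, and we give no explicit value for $\rho_0(\omega,\delta)$. The departure from the NE is slow: it is established at times of order $\log\Lambda/(\omega\delta\epsilon)$, after the players have first approached the NE. We have not determined the final point when some but not all players share the smallest fading rate, when the $b_i$ are large, or when $N\ge3$ and $\Theta_N$ is large while $\Theta_2$ is not.

\section{Conclusion}\label{s6}

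We studied where the fading-dither algorithm of \cite{Z} stops when its gains and initial amplitudes are small. A third-order echo makes each player respond to the payoff gradients of the others, with a sign set by the order of the frequencies. If the fading is slow and $\Theta_N$ is small, the echo is harmless and the players stop near the NE. If one player fades most slowly and the externalities are nonzero, a large $\Theta_N$ drives the players away from the NE. Under Assumption \ref{a4}, with weak amplitude feedback and large $\Theta_2$, they stop near a stationary point of that one player's payoff.

\appendix
\section{Computation of the averages}

Let $i\ne j$ and $\vartheta_i=\nu_i\tau+\phi_i$. For every periodic $\psi$, integration by parts gives
\[
\av{\eta_i\I\psi}=-\av{\psi\,\I\eta_i}=\nu_i^{-1}\av{\psi\cos\vartheta_i}.
\]
For $\psi=\eta_i\I(\eta_j^2)$, the right side is a multiple of $\av{\sin2\vartheta_i\,\sin2\vartheta_j}=0$. For $\psi=\eta_j\I(\eta_i\eta_j)$, we use
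\begin{gather*}
\eta_j\cos\vartheta_i=\tfrac12\sin(\vartheta_j-\vartheta_i)+\tfrac12\sin(\vartheta_j+\vartheta_i),\\
\I(\eta_i\eta_j)=\frac{\sin(\vartheta_j-\vartheta_i)}{2(\nu_j-\nu_i)}-\frac{\sin(\vartheta_j+\vartheta_i)}{2(\nu_j+\nu_i)} .
\end{gather*}
The two sinusoids are orthogonal, and therefore
\[
\av{\eta_i\I(\eta_j\I(\eta_i\eta_j))}=\frac1{8\nu_i}\Bigl(\frac1{\nu_j-\nu_i}-\frac1{\nu_j+\nu_i}\Bigr)=\frac1{4(\nu_j^2-\nu_i^2)} .
\]

\end{document}
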